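# Learning Curves Beyond the Hypersphere: An Eigenvalue Criterion for Bayesian Neural Networks of Any Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-curves of fully-connected networks are usually computed for isotropic inputs, such as uniform points on the hypersphere. Cohen, Malka and Ringel observed that the eigenvalues of an NNGP kernel on whitened CIFAR-10 are close to the hypersphere ones, and suggested that hypersphere results may therefore apply more widely. We prove that in high dimension this is exactly the right test, even for networks that learn features.

Fix a non-polynomial dot-product kernel, and let the input distribution on the unit sphere be arbitrary. As the dimension grows, the kernel's eigenvalues approach the uniform ones in $\ell^1$ if and only if every fully-connected network has the same Bayes-optimal learning-curve on both distributions. The networks have fixed depth, Lipschitz activations, Gaussian weights and arbitrary widths. The target is drawn from the prior and observed with fixed positive Gaussian noise. The dataset size may diverge at any rate, and curves are compared up to vanishing additive errors and arbitrarily small relative changes in dataset size. No independence, tail or concentration assumption is made on the input coordinates.

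## 1 Introduction

Very wide deep neural networks (DNNs) behave as Gaussian Processes (GPs) of the NNGP or NTK type [Lee et al. (2018); Jacot et al. (2018)]. For fully-connected networks and inputs that are uniform on the hypersphere, these GPs are diagonalized by hyperspherical harmonics. Cohen et al. (2019) used this to derive explicit learning-curves, and to argue that such networks perform low-degree polynomial regression.

Real inputs are not uniform. Cohen et al. (2019) found, however, that after CIFAR-10 is whitened and normalized, its NNGP eigenvalues nearly coincide with those of random data. They took this as a sign that their results might extend to real datasets.

There are two reasons to doubt that inference. First, eigenvalues do not in general determine the learning-curve of a GP [Sollich & Halees (2002)]. Second, a network of finite width learns features, so it could use structure in the data that a fixed kernel misses. We show that neither objection applies when the spectrum being matched is that of the hypersphere.

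Our contributions, all in the limit of diverging input dimension and dataset size, are as follows. (1) For an arbitrary input distribution, matching the hypersphere eigenvalues of one non-polynomial dot-product kernel in $\ell^1$ is necessary and sufficient for matching the Bayes-optimal learning-curves of all fully-connected networks. This holds for fixed depth, Lipschitz activations, Gaussian weights and fixed positive Gaussian label noise, with no relation between widths, dimension and dataset size. (2) We develop a method that deduces the universality of correlations among any number of posterior replicas from that of two replicas. It does not require solving the model. (3) We show that the same condition transfers the learning-curves of NNGP and NTK regression with fixed positive ridge, for randomly rotated targets whose harmonic weights are dominated by those of the kernel.

## 2 Background

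For dot-product kernels on the hypersphere, learning-curves are known at all polynomial dataset sizes [Xiao et al. (2022)]. The spectrum of the kernel matrix in these regimes is universal over inputs with i.i.d. coordinates having all moments [Dubova et al. (2023)]. Karkada et al. (2025) give evidence that Gaussian eigenstructure predicts kernel learning-curves on image data.

A second line of work proves Gaussian equivalence for models with boundedly many linear outputs on fixed features, with the dataset size proportional to the number of features [Hu & Lu (2023); Montanari & Saeed (2022); Dandi et al. (2023)]. Its general theorems assume sub-Gaussian tails and a central limit theorem along the allowed weight directions. Wen et al. (2025) show that replacing features by Gaussians can fail at quadratic dataset size.

Bayes-optimal learning with Gaussian inputs has been solved for generalized linear models [Barbier et al. (2019)] and for deep networks in the proportional regime [Camilli et al. (2025)]. Quadratic networks have been treated by a universality theorem for matrix sensing [Xu et al. (2025)]. For deep networks of proportional width at quadratic dataset size there are replica predictions [Barbier et al. (2025)].

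We know of no earlier necessary and sufficient condition on the inputs that covers networks of arbitrary width. Our examples include inputs with unbounded kurtosis, for which two independent samples are exactly orthogonal with probability tending to one.

## 3 Replica Formulation of Learning-Curves

Let $u$ be the uniform probability measure on $S^{d-1}$ and let $\mu=\mu_d$ be any probability measure on it. Put $\Delta=\mu-u$. All limits are taken as $d\to\infty$, and $\|\cdot\|_{\rm tr}$ denotes the trace norm.

A *network* has a fixed depth $L$, fixed Lipschitz activations $\phi_i$ and fixed bias strengths $\beta_i\ge0$. Its widths $n_1,\dots,n_{L-1}$ depend on $d$ arbitrarily, and $n_L=1$. With independent standard Gaussian matrices $W^i$, set

$$z^0=x,\qquad h^i=W^i\begin{pmatrix}z^{i-1}\\ \beta_i\end{pmatrix},\qquad z^i=\frac{\phi_i(h^i)}{\sqrt{n_i}},\qquad g(x)=z^L .$$

Induction over the layers shows that $\mathbb E\,g(x)^4$ is bounded independently of $d$ and the widths.

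The target $g$ is drawn from this prior, or from a centered GP. We observe $N$ independent inputs $x_k\sim\mu$ and labels $g(x_k)+\sigma\zeta_k$, where the $\zeta_k$ are independent standard Gaussians and $\sigma>0$ is fixed. The Bayes-optimal learning-curve is

$$\varepsilon_\mu(N)=\mathbb E\int\big(g(x)-\mathbb E[g(x)\mid\text{data}]\big)^2\,d\mu(x).$$

We say that $\mu$ and $u$ *share the learning-curve* if, for every sequence $N\to\infty$ and every fixed $\alpha>0$,

$$\varepsilon_\mu(N_+)\le\varepsilon_u(N)+o(1),\qquad \varepsilon_u(N_+)\le\varepsilon_\mu(N)+o(1),\qquad N_+=\lceil(1+\alpha)N\rceil. \tag{1}$$

The factor $1+\alpha$ allows for jumps at first-order phase transitions. If $\varepsilon_u(\lceil tN\rceil)$ converges to a function of $t>0$, then (1) gives the same limit for $\mu$ at every continuity point.

A *dot-product kernel* is $K(x,x')=\sum_k b_k(x\cdot x')^k$, with $b_k\geq0$ independent of $d$ and $\kappa=\sum_k b_k<\infty$. It is non-polynomial if infinitely many $b_k$ are positive, as for the ReLU NNGP and NTK. Let $\lambda_1(\mu)\ge\lambda_2(\mu)\ge\cdots$ be its eigenvalues on $L^2(\mu)$, padded with zeros.

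**Theorem 1.** *Fix a non-polynomial dot-product kernel $K$. For any sequence $\mu_d$, the following are equivalent.*

* **(A)** $\sum_i|\lambda_i(\mu)-\lambda_i(u)|\to0$.
* **(B)** *For every network, every sequence of widths and every $\sigma>0$, the measures $\mu$ and $u$ share the learning-curve.*
* **(C)** *For the GP with covariance $K$ and every $\sigma>0$, they share the learning-curve.*
* **(D)** $\big\|\int(xx^T)^{\otimes k}\,d\Delta\big\|_{\rm tr}\to0$ *for every fixed $k$.*

Condition (D) is a real version of the approximate state designs of quantum information [Ambainis & Emerson (2007)]. The main work is to prove that (D) implies (B).

We first pass from errors to mutual information, using weak extra samples as in Barbier et al. (2019). Consider $N$ labels $y_k=s_kg(x_k)+\zeta_k$, whose strengths $s_k$ lie in a fixed finite set. Let $I_\mu$ be their mutual information with $g$, given inputs drawn from $\mu$.

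**Lemma 2.** *For either kind of prior, if $\mathbb E g(x)^4$ is bounded and $I_\mu-I_u=o(N)$ for all such experiments with $N\to\infty$, then (1) holds.*

*Proof.* Write $i_s(\pi)=I(T;sT+\zeta)$ for $T\sim\pi$. Its derivative in $s^2$ is half the minimum mean-square error. The derivative of that error is $-\mathbb E\,{\rm Var}(T\mid sT+\zeta)^2$ [Guo et al. (2005, 2011)]. Hence

$$0\le \tfrac{s^2}{2}{\rm Var}(T)-i_s(\pi)\le\tfrac{s^4}{4}\mathbb ET^4 .$$

Start with $N$ samples of strength $1/\sigma$ and add $m=N_+-N$ samples of strength $s\le1/\sigma$. An added sample is a degraded ordinary sample. By the chain rule, the information gained on inputs from $\mu$ lies between

$$m\big(\tfrac{s^2}2\varepsilon_\mu(N_+)-Cs^4\big)\quad\text{and}\quad m\tfrac{s^2}2\varepsilon_\mu(N).$$

The same holds for $u$, and the two gains differ by $o(N)$. Divide by $ms^2/2$, let $d\to\infty$, and then let $s\to0$. ∎

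Next let $\omega$ denote the weights. Let $Q$ be *side information*, meaning a noisy observation of $\omega$ that is conditionally independent of the samples. Conditioning on $Q$ changes $I_\mu$ and $I_u$ by at most $I(\omega;Q)$. Side information with $I(\omega;Q)=o(N)$ is therefore free, as in the pinning method [Montanari (2008)].

Now change the input laws from $u$ to $\mu$ one sample at a time [Korada & Montanari (2011)]. Let $\Theta$ consist of $Q$ and all the other samples, and let $\pi_x$ be the law of $g(x)$ given $\Theta$. By the chain rule, one step changes the information by

$$\mathbb E\int i_s(\pi_x)\,d\Delta(x). \tag{2}$$

App. 5.1 approximates $i_s(\pi)$ by finite linear combinations of products $\prod_{a\le r}\int\psi_a\,d\pi$, with bounded Lipschitz $\psi_a$. The approximation holds in mean and does not depend on $d$, $x$ or $\Theta$. Draw replicas $\omega^1,\dots,\omega^r$ independently from the posterior given $\Theta$, and let $g^a$ be their outputs. It remains to control

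$$\mathbb E\int\prod_{a=1}^r\psi_a(g^a(x))\,d\Delta(x). \tag{3}$$

Each pair $(\omega^a,\Theta)$ has the law of $(\omega,\Theta)$, so each replica alone is rotation invariant. Their joint law need not be, because they were fitted to the same non-uniform data.

### 3.1 Finite Width

**Proposition 3.** *Assume (D). Fix a network, a sequence of widths, a sequence $N\to\infty$, and finitely many tuples $(\psi_1,\dots,\psi_r)$ of bounded Lipschitz functions. Every subsequence of dimensions has a further subsequence on which there is side information $Q$, with $I(\omega;Q)=o(N)$, such that (3) tends to zero for each tuple. This is uniform over experiments $\Theta$ consisting of $Q$ and at most $N$ samples of bounded strength.*

The proof occupies Apps. 2–4. We expand each replica in tree diagrams, and let $Q$ reveal the parts of these diagrams that have $o(N)$ entries. A remaining weight matrix $W$ enters a term of (3) linearly, as $\langle W,v\rangle$, with $|v|$ of order $N^{-1/2}$ after a truncation.

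Two-replica estimates and induction show that $v$ hardly changes when strong noise is added to the other replicas. The noisy replicas carry only a small multiple of $N$ nats about $W$, so $v$ cannot align with $W$.

## 4 Features and Eigenvalues of General Datasets

Let $D_l\sim d^l/l!$ be the number of hyperspherical harmonics of degree $l$. Let $Y_l(x)$ be the projection of $x^{\otimes l}$ onto the traceless symmetric tensors, normalized to unit length. Then $Y_l(x)\cdot Y_l(x')=P_l(x\cdot x')$, the Gegenbauer polynomial with $P_l(1)=1$.

We use two standard facts. For fixed $l$, $|Y_l(x)-x^{\otimes l}|\to0$ uniformly in $x$. Also $K=\sum_la_lP_l$, where $a_l\ge0$, $a_l\to b_l$ and $\sum_{l>k}a_l\le\sum_{l>k}b_l$.

Put $\Phi=\bigoplus_l\sqrt{a_l}\,Y_l$. The $\lambda_i(\mu)$ are the eigenvalues of $\Sigma_\mu=\int\Phi\Phi^Td\mu$. Its diagonal blocks are $a_l\rho_l$, where $\rho_l=\int Y_lY_l^Td\mu$ has trace one for every $\mu$. For the uniform measure, $\Sigma_u=\bigoplus_l(a_l/D_l)I$.

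**Lemma 4.** *Conditions (A) and (D) are both equivalent to*

$$\sum_i\Big(\lambda_i(\mu)-\frac{b_l}{D_l}\Big)_+-\sum_i\Big(\lambda_i(u)-\frac{b_l}{D_l}\Big)_+\to0\quad\text{for all } l\ge1 \text{ with } b_l>0. \tag{4}$$

*They imply that $\delta_k:=\|\int Y_{\le k}Y_{\le k}^T\,d\Delta\|_{\rm tr}\to0$ for every $k$, where $Y_{\le k}=\bigoplus_{l\le k}Y_l$.*

*Proof.* Clearly (A) implies (4). Assume (4), whose second sum tends to $\sum_{j<l}b_j$. For any finite-rank projection $\Pi$ and any $c>0$,

$${\rm Tr}\,\Pi\Sigma_\mu\le\sum_i(\lambda_i(\mu)-c)_++c\,{\rm rank}\,\Pi .$$

Take $c=b_l/D_l$. Let $\Pi$ project onto all blocks below $l$ and onto the positive eigenspace $E$ of $\rho_l-I/D_l$. This gives

$$\sum_{j<l}a_j+a_l{\rm Tr}(\rho_l\Pi_E)\le\sum_{j<l}b_j+b_l\frac{\dim E}{D_l}+o(1).$$

Since $\rho_l-I/D_l$ has trace zero, its trace norm tends to zero. This is (D) for $k=l$. There are infinitely many such $l$, and partial traces contract the trace norm, so (D) holds for all $k$.

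Now assume (D). Then $\|\rho_l-I/D_l\|_{\rm tr}\to0$ for every $l$. For $j<l$ and any contraction $A$,

$$\Big|\int Y_l\cdot AY_j\,d\mu\Big|^2\le{\rm Tr}(\rho_l\Pi_{{\rm ran}A})\le D_j/D_l+o(1).$$

Thus the off-diagonal blocks also vanish in trace norm, and $\delta_k\to0$. Truncating $\Phi$ at a large fixed degree gives $\|\Sigma_\mu-\Sigma_u\|_{\rm tr}\to0$. By Lidskii's inequality this norm bounds the sum in (A). ∎

The next estimate is our only use of the data in the proof of Proposition 3.

**Lemma 5 (two replicas).** *Let $H,H'$ be random vector-valued polynomials in $x$ of degree at most $k$, coupled arbitrarily. Suppose that $\mathbb E\,H(x)\cdot H(x')$ is finite and rotation invariant, and likewise for $H'$. Then*

$$\mathbb E\Big\|\int HH'^T\,d\Delta\Big\|_{\rm tr}\le\delta_k\,\big(\mathbb E|H(x)|^2\;\mathbb E|H'(x)|^2\big)^{1/2}.$$

*Proof.* Write $H(x)=\mathcal TY_{\le k}(x)$, where $\mathcal T$ is a linear map into the Hilbert space of square-integrable random vectors. Rotation invariance gives $\mathcal T^*\mathcal T=\bigoplus_l c_lI$ with $\sum_l c_l=\mathbb E|H(x)|^2$. Hence $\|\mathcal T\|_{\rm op}^2\le\mathbb E|H(x)|^2$. Define $\mathcal T'$ in the same way.

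For a suitable random contraction $A$, the left side of the lemma equals

$$\mathbb E\int H\cdot AH'\,d\Delta=\int Y_{\le k}\cdot(\mathcal T^*A\mathcal T')\,Y_{\le k}\,d\Delta.$$

Multiplication by $A$ is a contraction on random vectors, so this is at most $\delta_k\|\mathcal T\|_{\rm op}\|\mathcal T'\|_{\rm op}$. ∎

## 5 Generalization in Fully-Connected Networks

We can now prove Theorem 1. Lemma 4 shows that (A) and (D) are equivalent.

**(D) implies (B).** Suppose that $|I_\mu-I_u|\ge cN$ along a subsequence, with $c>0$. For each of the finitely many strengths, approximate $i_s$ within $c/4$ in mean by App. 5.1. Apply Proposition 3 to the resulting tuples. Along a further subsequence, every step (2) has absolute value at most $c/2+o(1)$, and conditioning on $Q$ costs $o(N)$. This is a contradiction, so Lemma 2 applies.

**(D) implies (C).** For a GP no side information is needed. The law $\pi_x$ is Gaussian with variance $V(x)=\Phi(x)\cdot A\Phi(x)$, where $0\preceq A\preceq I$ is random. Hence $i_s(\pi_x)=\frac12\log(1+s^2V(x))$.

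Truncate $\Phi$ at a fixed degree, and approximate the logarithm uniformly by a polynomial. Since $V^p=\Phi^{\otimes p}\cdot A^{\otimes p}\Phi^{\otimes p}$, Lemma 5 shows that (2) tends to zero. This argument applies to any sequence of covariances $\sum_l a_lP_l$ with bounded sums and uniformly small tails.

**(C) implies (D).** Let $e_\mu(t)=\sum_i\lambda_i(\mu)/(1+t\lambda_i(\mu))$ be the equivalent-kernel prediction. App. 5.2 gives, for every $\mu$,

$$e_\mu(N/\sigma^2)\le\varepsilon_\mu(N)\le e_\mu\big(N/(\sigma^2+\kappa)\big). \tag{5}$$

Moreover $|t\,e_\mu'(t)|\le\kappa/4$. For any sequence $t\to\infty$, apply (1) with $N=\lceil\sigma^2t\rceil$. Letting $\alpha\to0$ and $\sigma\to\infty$ after $d\to\infty$ gives $e_\mu(t)-e_u(t)\to0$.

Fix $l\ge1$ and consider the measures $\chi_\mu=\sum_i\lambda_i(\mu)\,\delta_{D_l\lambda_i(\mu)}$ on $[0,\infty]$, which have mass $\kappa$. We have shown that $\int(1+cs)^{-1}d(\chi_\mu-\chi_u)(s)\to0$ for every $c>0$. By uniqueness of the Stieltjes transform, $\chi_\mu-\chi_u\to0$ weakly. Testing against $(1-b_l/s)_+$ gives (4).

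**(B) implies (D).** Take one hidden ReLU layer and a linear output. At fixed $d$ and $N$, its Bayes error tends to that of its NNGP as the width grows (App. 5.2). Choosing widths that grow fast enough yields (C) for the ReLU NNGP. That kernel is non-polynomial, so the previous step gives (D). ∎

The theorem also transfers the curves studied by Cohen et al. (2019), in which the target need not be drawn from the kernel's prior.

**Corollary 6.** *Assume (A). Fix any dot-product kernel $K'=\sum_l a_l'P_l$ and a ridge $\sigma^2>0$ added to its Gram matrix. Let $g=\sum_lg_l$ be a target whose harmonic components satisfy $\|g_l\|^2_{L^2(u)}\le Ca_l'$, with $C$ fixed. Let $\mathcal R_\mu(N)$ be the mean test error of kernel ridge regression for a uniformly random rotation of $g$, with label noise of fixed variance $\tau^2\ge0$. Then $\mathcal R_\mu(N)-\mathcal R_u(N)\to0$ for every sequence $N\to\infty$.*

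The proof is in App. 5.3. On uniform inputs the rotation has no effect, so $\mathcal R_u$ is the learning-curve of $g$ itself.

## 6 Examples

*Whitening alone is not enough.* For even $d$, choose one of two complementary halves of the coordinates at random, and let $x$ be uniform on its unit sphere. The mean and covariance are those of $u$. Let $A$ be diagonal, equal to $1$ on one half and $-1$ on the other. Then $(x\cdot Ax)^2=1$ under $\mu$, while its mean under $u$ tends to zero. So (D) fails at $k=2$.

*Very sparse inputs pass the test.* Suppose that $\mu$ is invariant under permutations and sign changes of the coordinates, and that $\mathbb E\sum_ix_i^4\to0$. Deleting the entries of $x^{\otimes k}$ with a repeated index removes squared norm at most $\binom k2\sum_ix_i^4$. By symmetry, the second-moment matrix of the remainder is a multiple of the projection onto symmetric tensors with distinct indices. Its trace tends to one. The same is true for $u$, so (D) holds.

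This covers normalized random sign vectors with $s$ nonzero entries, where $s\to\infty$ arbitrarily slowly; compare the subset phase states of Aaronson et al. (2024). Their coordinates have kurtosis $d/s$. For $s=o(\sqrt d)$, two independent samples have disjoint supports with probability tending to one.

*The test is robust.* Condition (D) is preserved when the inputs are moved by an average distance $o(1)$. In particular, an $o(1)$ fraction of the distribution may be replaced arbitrarily.

## 7 Discussion and Outlook

The eigenvalues of a single fixed kernel decide whether an input distribution has the Bayes-optimal learning-curves of the hypersphere, across all widths. Any limiting curve established for the networks of Section 3 on uniform inputs therefore holds on every distribution satisfying (A), including the location of its jumps.

The result has several limits. It is asymptotic and gives no rate, so it identifies the right experiment for CIFAR-10 without certifying that dataset. Errors are additive, so it does not compare the decay rates of errors that already tend to zero. The target is independent of the structure of the inputs. At finite width we treat Bayesian inference with the correct prior, and gradient training and mismatched priors remain open.

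---

## Appendix 1: Notation and Standard Tools

We write $\bar\mu=\mu+u$, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Constants never depend on $d$, $N$ or the widths. We use four standard facts.

**(T1)** For polynomials of bounded degree in Gaussian variables, with values in a Hilbert space, all $L^q$ norms with $q<\infty$ are comparable [Janson (1997)].

**(T2)** Colons denote Wick ordering. For a standard Gaussian vector $w$, $\|\langle{:}w^{\otimes k}{:},T\rangle\|_2^2\le k!\,|T|^2$. If $F$ and $G$ lie in homogeneous Wiener chaoses, their Wick product $F\diamond G$ is the orthogonal projection of $FG$ onto the top chaos. It satisfies $\|F\diamond G\|_2\ge\|F\|_2\|G\|_2$, which is Bombieri's inequality [Beauzamy et al. (1990)]. For vectors, $\diamond$ is the tensor product formed with Wick products of the coordinates.

**(T3)** For a standard Gaussian vector $W$ and any random vector $v$,

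$$\mathbb E|\langle W,v\rangle|\le 2\,\|v\|_2\sqrt{1+I(W;v)}.$$

Indeed, the Donsker–Varadhan inequality gives $\frac14\mathbb E\langle W,v/|v|\rangle^2\le I(W;v)+\log\sqrt2$, and Cauchy–Schwarz finishes the proof; compare Russo & Zou (2016).

**(T4)** Let $\xi$ and $G$ be standard Gaussian vectors, with $G$ independent of $(\xi,\Theta)$. Then $I(\xi+RG;\Theta)\le I(\xi;\Theta)/(1+R^2)$. This is entropy decay for the Ornstein–Uhlenbeck semigroup, applied to the law of $\xi$ given $\Theta$ [Bakry et al. (2014)].

## Appendix 2: Expanding a Network in Diagrams

Pass to a subsequence on which, for some $L'\le L$, the widths $n_1,\dots,n_{L'-1}$ diverge and $n_{L'}$ is constant. Then $g=\Psi(h^{L'})$, where the random function $\Psi$ is independent of $W^1,\dots,W^{L'}$. Induction over the upper layers gives $\mathbb E|\Psi(h)-\Psi(h')|^2\le C|h-h'|^2$.

A *diagram* is a finite tree with three kinds of nodes $v$, each with a dimension $n(v)$:

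* input leaves, with $n(v)=d$;
* unit leaves, with $n(v)=1$, which represent biases and outputs;
* neurons, with $n(v)$ one of the diverging widths.

Each edge $e=\{v,v'\}$ carries an independent standard Gaussian $n(v)\times n(v')$ matrix $W_e$. Summing over one index $j_v\le n(v)$ per node, the value of the diagram is

$$t(x)=\sum_{(j_v)}\ \prod_{e=\{v,v'\}}W_e(j_v,j_{v'})\prod_{\text{neurons}}n(v)^{-1/2}\prod_{\text{inputs}}x_{j_v}.$$

Distinct index assignments give orthonormal monomials, so $\|t(x)\|_2=1$. A *forest* is a product of diagrams in which all the matrices are independent. Related expansions appear in Dyer & Gur-Ari (2020).

**Lemma 7.** *Fix $\psi_1,\dots,\psi_r$ and $\eta>0$. For all large $M$ the following holds. Write the vector of weights of the first $L'$ layers as $M^{-1/2}\sum_{m\le M}w_m$, with independent standard Gaussian $w_m$, and include the $w_m$ in $\omega$. There are finite linear combinations $F_a$ of forests in these variables such that*

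$$\limsup_d\ \sup_x\ \mathbb E\Big|\prod_a\psi_a(g^a(x))-\prod_aF_a(\omega^a,x)\Big|\le\eta$$

*for every coupling of copies $\omega^a$ of $\omega$. The forest shapes do not depend on $d$. The coefficients are bounded functions of the upper-layer weights.*

*Proof.* Define *tree vectors* of level $i<L'$ in $\mathbb R^{n_i+1}$, where $n_0=d$. At each level, the last coordinate vector is a tree vector. At level $0$ the only other one is $(x,0)$. At level $i\geq1$ the others have last coordinate zero and $j$th coordinate

$$n_i^{-1/2}\big\langle{:}(W^i_j)^{\otimes k}{:},\ z_1\diamond\dots\diamond z_k\big\rangle. \tag{6}$$

Here $W^i_j$ is the $j$th row, $k\ge0$, and the $z_c$ are tree vectors of level $i-1$. Each tree vector lies in a homogeneous chaos. By rotation invariance, the errors below do not depend on $x$.

We claim that at every level:

1. inner products of tree vectors converge in $L^2$ to constants;
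2. $z_1\otimes\dots\otimes z_k-z_1\diamond\dots\diamond z_k\to0$ in $L^2$.

The first claim implies the second, as in Nourdin & Rosiński (2014). Indeed, by (T2) the squared norm of the difference is at most $\mathbb E\prod_c|z_c|^2-\prod_c\mathbb E|z_c|^2$, which tends to zero by (T1) and the first claim.

The first claim is trivial at level $0$. At the next level, the second claim lets us replace $\diamond$ by $\otimes$ in (6). Given the lower layers, an inner product of two such vectors is then an average of $n_i$ i.i.d. terms. Their mean is zero if $k\ne k'$, and otherwise is the permanent of $(z_c\cdot z'_{c'})$. Their second moments are bounded in expectation, and $n_i\to\infty$. This proves both claims.

Next, $(z^i,\beta_{i+1})$ can be approximated in $L^2$, to any fixed accuracy, by a fixed linear combination of tree vectors. This is exact for $i=0$. Let $z$ be such an approximation at level $i-1$, so that $|z|$ tends to a constant $s$.

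If $s=0$, replace $h^i$ by zero. Otherwise replace it by $sW^iz/|z|$. Up to $o(1)$, the $L^2$ error per coordinate is at most the preceding approximation error. Use the Lipschitz property and truncate the Hermite expansion of $\phi_i(s\,\cdot)$. Finally,

$${\rm He}_k(W^i_j\cdot z/|z|)=s^{-k}\big\langle{:}(W^i_j)^{\otimes k}{:},z^{\diamond k}\big\rangle+o(1)\quad\text{in }L^2 .$$

This completes the induction.

At layer $L'$, do the same with the multivariate Hermite expansion of $\psi_a(\Psi(s\,\cdot))$. Its coefficients are bounded. Applying the mean-square Lipschitz bound to Gaussian vectors with correlation $1-1/k$ shows that its expected squared tail beyond degree $k$ is $O(1/k)$.

Thus $\psi_a(g(x))$ is approximated by a finite combination of terms ${:}T_x(w,\dots,w){:}$. Here $w$ is the vector of lower weights, and $T_x$ is the multilinear form of a forest, with one slot per edge and $|T_x|=1$.

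Make these replacements in the product in the order $a=1,\dots,r$. At each step, choose the accuracy after the $L^2$ norm of the product of the earlier approximations has been bounded by (T1). The total error can then be made at most $\eta/2$.

Finally, substitute $w=M^{-1/2}\sum_m w_m$ in a term with $k$ slots. The summands with distinct indices $m_1,\dots,m_k$ are multiples of forests. By (T2), the others have total squared norm at most $k!\,k^2/M$. Take $M$ large and use (T1) and Hölder's inequality. ∎

## Appendix 3: Light and Heavy Edges

### 3.1 The side information

Fix the finitely many forests supplied by Lemma 7, with a common $M$. For a set $S$ of edges of one diagram, let $\partial S$ consist of the nodes that touch $S$ and are either input leaves or touch an edge outside $S$. Put $\dim S=\prod_{v\in\partial S}n(v)$.

Pass to a subsequence on which every $S$ satisfies either $\dim S=o(N)$ or $\dim S\ge cN$. Call $S$ *small* in the first case. An edge is *light* if it belongs to a small set, and *heavy* otherwise.

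The light edges of a diagram can be partitioned into small sets. To see this, note that

$$\dim(S\setminus S')\,\dim(S'\setminus S)\le\dim S\,\dim S' .$$

Indeed, a node in one of the boundaries on the left lies in at least one on the right, and a node in both lies in both. So if $S$ and $S'$ are small, then $S\setminus S'$ or $S'\setminus S$ is small. A cover of the light edges by small sets of minimal total size is therefore a partition.

For each part $S$, contract its matrices over the nodes outside $\partial S$, including their factors $n(v)^{-1/2}$. The result is a tensor $T_S$ with $\dim S$ centered, orthonormal entries. Let $Q$ list all the *blocks* $T_S+\delta G_S$, with independent standard Gaussian $G_S$. If $\delta\to0$ slowly enough, then

$$I(\omega;Q)\le\sum_S\tfrac12\dim S\,\log(1+\delta^{-2})=o(N).$$

Let $\hat t$ be the diagram $t$ with each $T_S$ replaced by its block. For a heavy edge $e$, write

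$$t(x)=\langle W_e,J(x)\rangle,\qquad \hat t(x)=\langle W_e,\hat J(x)\rangle .$$

These expressions are multilinear in independent centered tensors with covariance proportional to the identity. With (T1), this gives for every $q$ and $x$

$$\|\hat t(x)-t(x)\|_q+\|\hat J(x)-J(x)\|_q=O(\delta), \tag{7}$$

and all four quantities are bounded in $L^q$.

### 3.2 Two estimates for heavy edges

**Lemma 8.** *Assume (D). Let $\hat J,\hat J'$ be the coefficients of heavy edges in two arbitrarily coupled diagrams.*

*(a) Put $\hat\Sigma=\int\hat J\hat J^Td\bar\mu$. For every fixed $\Lambda>0$,*

$$\mathbb E\,{\rm Tr}\big(\hat\Sigma\,1_{\hat\Sigma>\Lambda/N}\big)\le C/\Lambda+o(1).$$

*(b) For any random contraction $A$ there is a random number $b$, bounded in every $L^q$, such that*

$$\mathbb E\int(\hat J\cdot A\hat J'-b)^2\,d\bar\mu\to0 .$$

*Proof.* Removing the edge $\{v,v'\}$ leaves two rooted trees, and $J=z_v\otimes z_{v'}$. Here $z_v=x$ at an input leaf and $z_v=1$ at a unit leaf. At a neuron, $z_v$ is $n(v)^{-1/2}$ times the entrywise product of the vectors $W_cz_c$ over its children $c$.

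Allow a different unit vector at each input leaf. Let $\tilde z_v$ be computed with the same matrices and a second choice of inputs. Given the children, $z_v\cdot\tilde z_v$ is an average of $n(v)$ i.i.d. terms. The Marcinkiewicz–Zygmund inequality gives

$$\Big\|z_v\cdot\tilde z_v-\prod_cz_c\cdot\tilde z_c\Big\|_q\le C_q\,n(v)^{-1/2}. \tag{8}$$

(a) Set $r(v)=n(v)$ at input and unit leaves, and $r(v)=\min\{n(v),\prod_cr(c)\}$ at neurons. For independent uniform $x,x'$, equation (8) and Hölder's inequality give $\|z_v(x)\cdot z_v(x')\|_q\le C_q\,r(v)^{-1/2}$.

Grow a set $S$ outwards from $e$, adding the edges to the children of a neuron whenever its minimum is attained by the product. Then $\dim S\le r(v)r(v')$. Since $e$ is heavy, $r(v)r(v')\ge cN$. Thus $\Sigma_0=2\int JJ^Tdu$ satisfies

$$\mathbb E\|\Sigma_0\|_F^2=4\,\mathbb E\,(J(x)\cdot J(x'))^2\le C/N.$$

The law of $J(x)\cdot J(x')$ is rotation invariant, so Lemma 5 applies to $J$ and to $J\otimes J$. With (7), it gives $\mathbb E\|\hat\Sigma-\Sigma_0\|_{\rm tr}\to0$. Part (a) now follows by taking $\lambda=\Lambda/N$ in

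$${\rm Tr}(\hat\Sigma1_{\hat\Sigma>\lambda})\le2\,{\rm Tr}(\hat\Sigma-\lambda/2)_+\le2\|\hat\Sigma-\Sigma_0\|_{\rm tr}+\|\Sigma_0\|_F^2/\lambda .$$

(b) Enlarge the probability space, if necessary, so that it carries $J$ and $J'$ satisfying (7). It suffices to treat $B(x)=J(x)\cdot AJ'(x)$ with $b=\int B\,du$.

The derivative $\partial_\alpha J$ is a sum of terms in which one input is replaced by the coordinate vector $e_\alpha$. By (8), the inner product of such a term with a term of $\partial_\beta J$ is either $\delta_{\alpha\beta}$ or $x_\alpha x_\beta$, up to a uniform $o(1)$ in $L^2$. Therefore

$$\mathbb E\|\nabla J\|_{\rm op}^4\le\sum_{\alpha,\beta}\mathbb E(\partial_\alpha J\cdot\partial_\beta J)^2=o(d^2).$$

Since $|\nabla B|\le\|\nabla J\|_{\rm op}|J'|+|J|\,\|\nabla J'\|_{\rm op}$, the Poincaré inequality on the sphere gives

$$\mathbb E\int(B-b)^2du\le\frac1{d-1}\mathbb E\int|\nabla B|^2du\to0.$$

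Finally, $B^2=(J\otimes J)\cdot(A\otimes A)(J'\otimes J')$. By Lemma 5, both $\int B\,d\Delta$ and $\int B^2d\Delta$ tend to zero in $L^1$. They and $b$ are bounded in every $L^q$, so $\mathbb E\int(B-b)^2d\Delta\to0$. ∎

## Appendix 4: From Two Replicas to Many

Consider a product of diagrams $\hat t_1\cdots\hat t_p$, divided into groups $a=1,\dots,r$. Each group consists of some of the diagrams of one of our forests. Its blocks are read from $Q$, and its heavy matrices form a random vector $\xi^a$. Call the product *admissible* if:

1. each $\xi^a$ is standard Gaussian and independent of the blocks used in group $a$;
2. $\xi^1,\dots,\xi^r$ are conditionally independent given $\Theta$;
3. $I(\xi^a;\Theta)\le C_0N$ and $I(\xi^a;Q)=o(N)$.

A product of forests whose heavy matrices come from the replicas $\omega^a$ is admissible. Condition 1 holds because the matrices within a forest are independent, and condition 2 by the definition of the replicas. Condition 3 holds because each sample carries a bounded amount of information.

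Admissibility is preserved when a factor is deleted. By data processing, it is also preserved when a heavy matrix $W$ is replaced by $(W+RG)/\sqrt{1+R^2}$, with fresh Gaussian $G$. By condition 1, the moment bounds and Lemma 8 apply to every factor.

**Lemma 9.** *Under (D), every admissible product satisfies $\mathbb E\,|\int\hat t_1\cdots\hat t_p\,d\Delta|\to0$.*

The proof is related in spirit to gradient complexity [Eldan (2018)] and to the rate bound for dense locally testable codes [Dinur & Kaufman (2011)].

*Proof.* We use induction on $p$, the case $p=0$ being trivial.

If there is no heavy edge, the product is a function of $Q$ alone. The law of $Q$ is invariant under simultaneous rotation of all input indices. Hence Lemma 5 applies with $H'=1$.

Otherwise, relabel so that $\hat t_1=\langle W,\hat J\rangle$ lies in group 1, with $W$ heavy. Put $f=\hat t_2\cdots\hat t_p$ and fix $\Lambda,R>1$.

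*Step 1: truncation.* Let $\Pi$ be the spectral projection of $\hat\Sigma=\int\hat J\hat J^Td\bar\mu$ onto $[0,\Lambda/N]$. Since $|d\Delta/d\bar\mu|\le1$, every vector-valued function $F$ satisfies

$$\Big\|\int\Pi\hat J\,F^T\,d\Delta\Big\|_F^2\le\frac\Lambda N\int|F|^2d\bar\mu. \tag{9}$$

Set $v=\int\Pi\hat J\,f\,d\Delta$. Then $\|v\|_2\le C\sqrt{\Lambda/N}$. Since $W$ is independent of $\hat J$, Cauchy–Schwarz and Lemma 8(a) give

$$\mathbb E\Big|\int\hat t_1f\,d\Delta-\langle W,v\rangle\Big|\le C\Lambda^{-1/2}+o(1). \tag{10}$$

*Step 2: adding noise does not change $v$.* Let $\tilde v$ be $v$ with every $\xi^a$, $a\ge2$, replaced by $Z^a=\xi^a+RG^a$. We claim that

$$\sqrt N\,\|\tilde v-v\|_2\to0. \tag{11}$$

Add the noise one matrix at a time. Each increment has the form $R\,\Gamma G$, where $G$ is standard Gaussian and independent of

$$\Gamma=\int\Pi\hat J\,\hat J'^{\,T}f'\,d\Delta .$$

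Up to constants depending on $R$, here $\hat J'$ is the coefficient of a heavy edge and $f'$ is an admissible product of $p-2$ diagrams. We must show that $N\,\mathbb E\|\Gamma\|_F^2\to0$.

For a suitable random contraction $A$, we have $\|\Gamma\|_{\rm tr}=\int(\hat J\cdot A\hat J')f'\,d\Delta$. By Lemma 8(b), this equals $b\int f'\,d\Delta$ up to $o(1)$ in $L^1$. The induction hypothesis and the moment bounds give $\mathbb E\|\Gamma\|_{\rm tr}\to0$.

Let $\Pi'$ be the spectral projection for $\hat J'$ at level $\Lambda'/N$. Define $\Gamma_0$ like $\Gamma$, with $\hat J'f'$ replaced by $\Pi'\hat J'f'1_{|f'|\le\Lambda'}$. Then

$$\|\Gamma_0\|_{\rm op}\le\Lambda'\sqrt{\Lambda\Lambda'}/N.$$

By (9), Lemma 8(a) and Hölder's inequality, $\limsup_dN\,\mathbb E\|\Gamma-\Gamma_0\|_F^2$ tends to zero as $\Lambda'\to\infty$. Finally,

$$\|\Gamma\|_F^2\le2\|\Gamma\|_{\rm tr}\|\Gamma_0\|_{\rm op}+\|\Gamma-\Gamma_0\|_F^2 .$$

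Letting $d\to\infty$ and then $\Lambda'\to\infty$ proves (11).

*Step 3: counting information.* Let $\xi^-$ be $\xi^1$ with $W$ removed, so that $\xi^-$ is independent of $W$. Put $Z=(Z^a)_{a\ge2}$.

The vector $v-\tilde v$ is a function of $\xi^-$, $\Theta$, the other groups and their noises. Conditional independence gives $I(W;v-\tilde v)\le I(\xi^1;\Theta)\le C_0N$. By (T3) and (11),

$$\mathbb E|\langle W,v-\tilde v\rangle|\to0 .$$

The vector $\tilde v$ is a function of $\xi^-$, $Q$ and $Z$ only. The chain rule, conditional independence and (T4) give

$$I(W;\tilde v)\le I(\xi^1;Q,Z)\le I(\xi^1;Q)+\sum_{a\ge2}I(\Theta;Z^a)\le o(N)+\frac{rC_0N}{1+R^2}.$$

By (11), $\|\tilde v\|_2\le(C\sqrt\Lambda+o(1))/\sqrt N$, with $C$ independent of $R$. Since $N\to\infty$, (T3) yields $\mathbb E|\langle W,\tilde v\rangle|\le C\sqrt\Lambda/R+o(1)$. Together with (10),

$$\limsup_d\ \mathbb E\Big|\int\hat t_1f\,d\Delta\Big|\le C\Lambda^{-1/2}+C\sqrt\Lambda/R .$$

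Let $R\to\infty$ and then $\Lambda\to\infty$. ∎

*Proof of Proposition 3.* Fix $\eta>0$. Lemma 7 and (7) replace the integrand of (3) by a finite combination of admissible products, with bounded coefficients that do not depend on $x$. By Lemma 9, the limit superior of the absolute value of (3) is at most $2\eta$. This holds for every sequence of experiments $\Theta$, and hence uniformly over them.

Apply this with $\eta=1/j$ along nested subsequences. From the $j$th subsequence choose a dimension $d_j>d_{j-1}$ at which the corresponding $Q$ has $I(\omega;Q)\le N/j$ and the uniform bound on (3) is at most $3/j$. The dimensions $d_j$ form the required subsequence. ∎

## Appendix 5: Various Complements

### 5.1 Approximating the information by replicas

Let $\mathcal K_M$ be the weakly compact set of laws $\pi$ with $m_4(\pi)=\int t^4d\pi\le M$. The functional $i_s$ is continuous on $\mathcal K_M$. Indeed, weak convergence gives pointwise convergence of the bounded densities $p$ of $sT+\zeta$. Their entropy tails are uniformly small because $0\le-p\log p\le|y|\,p+e^{-|y|}$.

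We also have $0\le i_s\le\frac{s^2}2\sqrt{m_4}$. By Tietze's theorem, extend $i_s$ from $\mathcal K_M$ to a continuous function on all laws on $[-\infty,\infty]$, with values in $[0,\frac{s^2}2\sqrt M]$.

By the Stone–Weierstrass theorem, this extension is uniformly within $\eta$ of a polynomial in finitely many integrals of bounded Lipschitz functions. The polynomial differs from $i_s(\pi)$ by at most $\eta+s^2m_4(\pi)/\sqrt M$. Since $\mathbb E\,m_4(\pi_x)=\mathbb E\,g(x)^4$ is bounded, the mean error can be made arbitrarily small.

### 5.2 Equivalent-kernel bounds and the wide limit

For a GP,

$$\varepsilon_\mu(N)=\mathbb E\,{\rm Tr}\,\Sigma_\mu\Big(I+\sigma^{-2}\sum_k\Phi(x_k)\Phi(x_k)^T\Big)^{-1}.$$

Operator convexity of the inverse gives the lower bound in (5), due to Opper & Vivarelli (1999).

The upper bound follows Ferrari-Trecate et al. (1999). Write $g=\sum_i\xi_i\Phi_i$ in an eigenbasis of $\Sigma_\mu$, and set $T_i=\sum_k(g(x_k)+\sigma\zeta_k)\Phi_i(x_k)$. Then

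$$\mathbb E\,\xi_iT_i=N\lambda_i,\qquad \mathbb E\,T_i^2=N(\kappa+\sigma^2)\lambda_i+N(N-1)\lambda_i^2 .$$

The best multiple of $T_i$ estimates $\xi_i$ with mean-square error at most $(1+N\lambda_i/(\kappa+\sigma^2))^{-1}$. Multiply by $\lambda_i$ and sum over $i$.

For the wide limit, fix $d$, $N$ and the inputs. The outputs of a one-hidden-layer network at the training and test inputs converge in law to those of its NNGP, with bounded fourth moments. In Bayes' formula, the label density and the numerator of the posterior mean therefore converge pointwise. Scheffé's lemma and the fourth-moment bound give convergence of the mean-square error. Bounded convergence then allows us to average over the inputs.

### 5.3 Given targets

We prove Corollary 6. First, the Bayes error of a GP with variance $\kappa$ changes slowly with $N$. Let $c_k$ be the weights of its optimal predictor from $N+1$ labels, so that $\sigma^2\sum_k c_k^2\le\kappa$. The residual is orthogonal to each label, so deleting the $k$th term raises the error by $c_k^2(\kappa+\sigma^2)$. Averaging over $k$ gives

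$$\varepsilon_\mu(N)-\varepsilon_\mu(N+1)\le\frac{\kappa(\kappa+\sigma^2)}{\sigma^2(N+1)} .$$

For GPs, (1) therefore implies $\varepsilon_\mu(N)-\varepsilon_u(N)\to0$.

The rotated target has second-moment kernel $K_*=\sum_l\|g_l\|^2P_l$. Fix the inputs. Let $q(c)$ be the error of the linear predictor with weights $c$ under kernel $K'$ and noise variance $\sigma^2$. Let $q_*(c)$ be its error under $K_*$ and $\tau^2$. Both are nonnegative quadratic forms in $(1,-c)$, and $q_*\le Cq$ as forms.

Ridge regression uses the minimizer $c_0$ of $q$, so $\mathcal R_\mu=\mathbb E\,q_*(c_0)$. If $q(c)=q(c_0)+h^2$ with $h\geq0$, Cauchy–Schwarz gives $q_*(c)\ge q_*(c_0)-2Ch\sqrt{q(c_0)}$. Thus, for $t>0$,

$$0\le q(c_0)+tq_*(c_0)-\min_c\,(q+tq_*)(c)\le C^2t^2q(c_0).$$

The expectation of the minimum is the Bayes error $\varepsilon^t_\mu$ of the GP with covariance $K'+tK_*$ and noise variance $\sigma^2+t\tau^2$. Hence

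$$\mathcal R_\mu=(\varepsilon_\mu^t-\varepsilon_\mu^0)/t+O(t),$$

uniformly in $d$, $N$ and $\mu$. The proof that (D) implies (C) applies to this GP, so $\varepsilon^t_\mu-\varepsilon^t_u\to0$ for each fixed $t\ge0$. Let $d\to\infty$ and then $t\to0$. ∎
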